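# Exact moment conditions for independence weights with bounded continuous treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance optimal weights are designed to make a continuous treatment independent of the confounders in the weighted sample. They are known to do so asymptotically under first moment conditions. We determine the exact moment requirement on the $p$ covariates $X$ when the treatment is bounded and satisfies positivity. With unscaled variables, the weighted sample converges almost surely to the product of the marginals if and only if $E|X|^{1/2}<\infty$. Dividing each variable by its sample standard deviation raises the requirement. The smallest moment that then guarantees convergence in probability has order $2p/(p+2)$ with a fixed positive ridge penalty, and order $2(p-1)/(p+1)$ with no penalty and $p\ge4$. Both orders approach two as $p$ grows. In examples with all lower moments finite, the standardized weights leave confounding in place and the dose-response estimators are inconsistent.

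## 1 Introduction

Observational studies of a continuous treatment must account for the dependence of the dose on pre-treatment covariates. The classical weighting approach inverts an estimated conditional density (Robins et al., 2000). Later methods choose weights that remove selected correlations (Fong et al., 2018). Huling, Greifer and Chen (2024), hereafter HGC, instead minimize a measure of dependence built from distance covariance (Székely et al., 2007) and weighted energy distances (Huling and Mak, 2024). Their criterion has since been used for covariate shift (Cheng and Chen, 2026) and with neural outcome models (Liu et al., 2026).

The central guarantee for these weights is Theorem 3.4 of HGC. It states that the weighted sample converges to the product of the marginal distributions when covariates and treatment have finite means. The penalized version also assumes square-integrable oracle weights. This is an attractive guarantee for confounders such as wealth or firm size, which are often modeled with finite mean and infinite variance.

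Moment conditions for *unweighted* distance covariance have been studied closely (Lyons, 2013; Janson, 2021), and the underlying Hilbert space embedding is known to exist under half a moment (Sejdinovic et al., 2013). These results do not settle the behavior of optimized weights, which are free to discard outliers. Nor do they cover standardization, which HGC describe in Section C of their supplement. Rosenbaum (2010, Chapter 8) observes that a long tail can inflate a standard deviation and cause a matching distance to neglect that covariate. We know of no earlier necessary moment condition for independence weights, with or without standardization.

We find the exact conditions for a bounded treatment under positivity. The table gives the smallest $\alpha$ for which $E|X|^\alpha<\infty$ guarantees convergence in probability.

| Variables | Ridge penalty | Dimension | Smallest $\alpha$ |
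|---|---|---|---|
| unscaled | fixed $\lambda\ge0$ | $p\ge1$ | $1/2$ |
| standardized | fixed $\lambda>0$ | $p\ge1$ | $2p/(p+2)$ |
| standardized | $\lambda=0$ | $p\ge4$ | $2(p-1)/(p+1)$ |

The theorem of HGC can therefore be improved to half a moment and no further. It does not extend to standardized variables when $p\ge4$, or when $p\ge3$ with a penalty. With ten covariates, the last two exponents are about $1.67$ and $1.64$.

Section 2 describes the weights and two properties of their criterion. Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Weighting, Scaling, and Dependence

### 2.1 Setting and assumptions

We observe i.i.d. copies $(X_i,A_i,Y_i)$, $i\le n$, of covariates $X\in\mathbb R^p$, a dose $A$ and an outcome $Y$. No coordinate of $X$ is constant. Let $P$ be the law of $(X,A)$ and let $Q=P_X\otimes P_A$. When $Q\ll P$, the oracle weight is $w^*=dQ/dP$. We use two assumptions.

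**(A1)** $A\in[0,1]$, and its distribution function $F_A$ is continuous.

**(A2)** For some $\nu\in(0,1]$, $P(A\in\cdot\mid X)\ge\nu P_A(\cdot)$ almost surely.

Both hold on $[0,1]$ if the conditional density $f_{A|X}$ is bounded below and $f_A$ is bounded above, as in the dose-response theorems of HGC. Under consistency and ignorability, the average dose-response function (ADRF) is $\mu(a)=\int E[Y\mid X=x,A=a]\,dP_X(x)$.

### 2.2 Unscaled and standardized weights

Weights are *admissible* if $w_i\ge0$ and $\sum_iw_i=n$. Write $Q_w=n^{-1}\sum_iw_i\delta_{(X_i,A_i)}$, and let $F_w$ be the distribution function of its dose marginal. Let $(C_{kl})$ and $(D_{kl})$ be the doubly centered Euclidean distance matrices of the covariates and the doses. The criterion of HGC is

$$
\mathcal D(w)=\frac1{n^2}\sum_{k,l}w_kw_l\,(C_{kl}D_{kl}-C_{kl}-D_{kl}). \tag{1}
$$

Its three parts are the weighted distance covariance and the two marginal energy distances. We also use (1) for weights with an arbitrary sum.

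Fix $\lambda\ge0$. The *unscaled weights* $\hat w$ are any measurable minimizer of

$$
\mathcal D(w)+\lambda n^{-2}\sum_iw_i^2
$$

over admissible $w$. These are the DCOWs of HGC when $\lambda=0$ and their PDCOWs when $\lambda>0$.

Let $\mathcal D^s$ be (1) computed, in all three parts, after dividing each covariate and the dose by its sample standard deviation. The *standardized weights* $\hat w^s$ minimize the same objective with $\mathcal D^s$ in place of $\mathcal D$.

For a kernel $K_h=h^{-1}K(\cdot/h)$, the two ADRF estimators of HGC are

$$
\frac{\sum_iw_iY_iK_h(A_i-a)}{\sum_iK_h(A_i-a)}
\qquad\text{and}\qquad
\frac{\sum_iw_iY_iK_h(A_i-a)}{\sum_iw_iK_h(A_i-a)}. \tag{2}
$$

### 2.3 A decomposition of the criterion

Let $\phi(x)$ be the function $t\mapsto e^{\mathrm it\cdot x}-1$ in the real Hilbert space $L^2(dt/(k_p|t|^{p+1});\mathbb C)$. By Lemma 1 of Székely et al. (2007), the constant $k_p$ can be chosen so that

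$$
\phi(0)=0,\qquad \|\phi(x)-\phi(x')\|^2=2|x-x'|.
$$

Let $\psi$ be the corresponding map for the dose. Under (A1) we use the isometric version $\psi(a)=\sqrt2\,1(a>\cdot)\in L^2[0,1]$.

Put $\xi_i=\phi(X_i)-\bar\phi$ and $\eta_i=\psi(A_i)-\bar\psi$, where bars denote unweighted sample means. Then $\langle\xi_k,\xi_l\rangle=-C_{kl}$ and $\langle\eta_k,\eta_l\rangle=-D_{kl}$. Hence

$$
\mathcal D(w)=\Big\|\frac1n\sum_iw_i\,(\xi_i\otimes\eta_i,\ \xi_i,\ \eta_i)\Big\|^2. \tag{3}
$$

For admissible weights, define

$$
c_i=\Big(w_i-1,\ \ w_i\eta_i-\frac1n\sum_jw_j\eta_j\Big).
$$

These vectors sum to zero. With $F_A^n$ the empirical distribution function of the doses, (3) becomes

$$
\mathcal D(w)=\frac1{n^2}\Big\|\sum_i\phi(X_i)\otimes c_i\Big\|^2+2\int(F_w-F_A^n)^2\,da. \tag{4}
$$

**Lemma 2.1.** *Let $x_1,\dots,x_n\in\mathbb R^p$, and let $c_1,\dots,c_n$ be vectors in a Hilbert space that sum to zero. Put $\mathcal E=\|\sum_i\phi(x_i)\otimes c_i\|^2$.*

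*(a) With $d_i=\min_{j\ne i}|x_i-x_j|$, we have $\mathcal E\ge\kappa_p\sum_id_i\|c_i\|^2$ for a constant $\kappa_p>0$.*

*(b) Dividing coordinate $j$ of every point by $\sigma_j>0$ multiplies $\mathcal E$ by a factor between*

$$
\frac{\prod_j\sigma_j}{(\max_j\sigma_j)^{p+1}}
\qquad\text{and}\qquad
\frac{\prod_j\sigma_j}{(\min_j\sigma_j)^{p+1}}.
$$

Part (a) is a local form of the separation bounds of Narcowich and Ward (1991) and Ball (1992). It shows that the criterion pushes $c_i$ toward zero at a very isolated unit. But $c_i=0$ means that $w_i=1$ and that the *entire* weighted dose distribution is concentrated at $A_i$.

Part (b) allows one inflated standard deviation $\sigma$ to reduce sensitivity by a factor $\sigma^{-p}$. We show below that this loss occurs.

## 3 Exact Moment Conditions

### 3.1 Unscaled variables

We write $\Rightarrow$ for weak convergence.

**Theorem 3.1.** *Fix $p\ge1$ and $\lambda\ge0$.*

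*(a) If $Q\ll P$ and $E|X|^{1/2}+E|A|^{1/2}<\infty$, then $Q_{\hat w}\Rightarrow Q$ almost surely.*

*(b) Assume (A1), (A2) and $E|X|^{1/2}=\infty$. Almost surely, for every $a_0$ in the support of $P_A$, the dose marginal of $Q_{\hat w}$ converges to $\delta_{a_0}$ along a subsequence.*

*(c) Assume (A1), (A2) and $P(|X|>t)\sim ct^{-\alpha}$ with $c>0$ and $0<\alpha<1/2$. Then $Q_{\hat w}$ does not converge to $Q$ in probability.*

Under (A1) and (A2), half a moment is thus necessary and sufficient for almost sure convergence, for each individual law. Part (a) allows an unbounded dose and needs no second moment of $w^*$. Parts (b) and (c) apply even to a randomized trial, where equal weights would work.

### 3.2 Standardized variables

Define

$$
\alpha_*=
\begin{cases}
2p/(p+2), & \lambda>0,\ p\ge1,\\[2pt]
2(p-1)/(p+1), & \lambda=0,\ p\ge4.
\end{cases}\tag{5}
$$

**Theorem 3.2.** *Assume (A1) and (A2). In either case of (5), if $E|X|^{\alpha_*}<\infty$, then $Q_{\hat w^s}\Rightarrow Q$ in probability.*

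The next result shows that neither exponent can be lowered, and that the failure affects the causal estimate. Take $K$ nonnegative, continuously differentiable and compactly supported, with integral one. Let $h\to0$ and $nh^2\to\infty$, which includes $h\asymp n^{-1/5}$.

**Theorem 3.3.** *In either case of (5), and for every $\delta\in(0,1)$, there is a law with the following properties.*

1. *The dose is uniform on $[0,1]$, and $f_{A|X}$ is infinitely differentiable and bounded away from zero.*
2. *$E|X|^\alpha<\infty$ for every $0<\alpha<\alpha_*$.*
3. *The outcome is binary with an infinitely differentiable regression function, and the ADRF is a constant $\mu_0>0$.*
4. *There is a box $B$ with $Q(B)>0$ such that, for all large $n$, the following holds with probability at least $1-\delta$. We have $Q_{\hat w^s}(B)\le\delta Q(B)$, and both estimators (2), computed with $\hat w^s$, are at most $\delta\mu_0$ on at least a fraction $1-\delta$ of the interval $[1/9,2/9]$.*

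These examples satisfy the moment conditions of Theorem 3.4 of HGC whenever $\alpha_*>1$. They do not contradict that theorem, which is stated for unscaled variables.

**Remark 1.** A covariate with tail index $\alpha<2$ is shrunk by a factor $\epsilon\asymp n^{1/2-1/\alpha}$. Dependence on it can then contribute as little as $\epsilon^p$ to the criterion. Removing that dependence requires unequal weights, which cost order $1/n$ under a penalty. Without a penalty they still cost order $n^{-p/(p-1)}$ in our example, through Lemma 2.1(a). Equating $\epsilon^p$ with these two costs gives (5).

### 3.3 Failure for general forms of confounding

The examples in Theorem 3.3 use strong confounding of a special form. With a penalty, neither feature is needed.

**Theorem 3.4.** *Let $p\ge3$, $\lambda>0$ and $X=(T,V)$ with $T$ scalar. Suppose that $(T,V,A)$ has a positive continuous density on $\mathcal I\times[0,1]^p$, where $\mathcal I$ is an unbounded interval, and that $w^*$ is bounded above and away from zero. Suppose also that*

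$$
P(|T|>t)\sim ct^{-\alpha},\qquad c>0,\qquad 1<\alpha<\frac{2p}{p+2}.
$$

*If $A$ and $T$ are not conditionally independent given $V$, then there are a bounded continuous $g$ and $\delta>0$ such that*

$$
P\Big(\int g\,dQ_{\hat w^s}\le\int g\,dQ-\delta\Big)\to1.
$$

In this range, any influence of $T$ on the dose makes the standardized penalized weights inconsistent. If instead $\alpha>2p/(p+2)$, they are consistent by Theorem 3.2.

## 4 Discussion

Heavy tails affect independence weights in two ways. Without scaling, one isolated unit can determine the weighted dose distribution, but this requires extremely heavy tails. With standardization, outliers shrink the remaining values of a covariate until the criterion no longer responds to confounding by it. In high dimension this happens for tails that only just fail to have a finite variance.

The second problem can be avoided. If the scale estimates converge almost surely to positive finite constants, as interquartile ranges usually do, Lemma 2.1(b) changes the criterion only by bounded factors. The proof of Theorem 3.1(a) then still applies. Applying a fixed bounded, continuous, strictly increasing transformation to each variable removes the moment conditions altogether.

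Our lower bounds are for bounded doses, and the exponents in (5) are worst-case over covariate laws. For unpenalized standardized weights with $p\le3$, the proof of Theorem 3.2 shows that a moment of order $2p/(p+2)$ suffices. We do not determine the optimal exponent in those three dimensions.

## Appendix: Technical Proofs

The letter $C$ denotes a finite constant that may change from line to line.

### A.1 Proof of Lemma 2.1

Since $\sum_ic_i=0$, we have $\mathcal E=-\sum_{i,j}|x_i-x_j|\langle c_i,c_j\rangle$.

(a) Let $\theta\ne0$ be smooth, radial and supported in the unit ball. The integral

$$
r^{-p}\int\{\theta((x-z)/r)-\theta((x'-z)/r)\}^2\,dz
$$

is a function of $u=|x-x'|/r$ that is bounded by $C\min(1,u^2)$. Its integral over $r>0$ is therefore a positive constant times $|x-x'|$. Consequently, for some $\kappa>0$,

$$
\mathcal E=\kappa\int_0^\infty\!\!\int\Big\|\sum_ic_i\,\theta((x_i-z)/r)\Big\|^2dz\,\frac{dr}{r^p}.
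$$

The regions $\{r<d_i/2,\ |z-x_i|<r\}$ are disjoint, and only the $i$th summand is nonzero on the $i$th region. That region contributes $\kappa\|\theta\|_2^2\,d_i\|c_i\|^2/2$.

(b) We also have

$$
\mathcal E=k_p^{-1}\int\Big\|\sum_jc_je^{\mathrm it\cdot x_j}\Big\|^2|t|^{-p-1}\,dt.
$$

Let $\Sigma=\operatorname{diag}(\sigma_j)$. After rescaling the points, a change of variables replaces $|t|^{-p-1}$ by $(\det\Sigma)|\Sigma t|^{-p-1}$. Both bounds follow. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Suppose $E|X|^{1/2}+E|A|^{1/2}<\infty$. If admissible weights satisfy $\mathcal D(w)\to0$ almost surely, or in probability, then $Q_w\Rightarrow Q$ in the same sense.*

*Proof.* Since $\|\phi(X)\|=(2|X|)^{1/2}$ is integrable, the strong law in a separable Hilbert space gives $\bar\phi\to E\phi(X)$. Likewise $\bar\psi\to E\psi(A)$. By (3),

$$
\int(1,\phi)\otimes(1,\psi)\,dQ_w\to(1,E\phi)\otimes(1,E\psi). \tag{6}
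$$

By Fourier inversion, every $f\in C_c^\infty(\mathbb R^p)$ has the form $f(0)+\langle h_f,\phi(\cdot)\rangle$, and the same holds for $\psi$. Thus $\int f(x)g(a)\,dQ_w\to\int f(x)g(a)\,dQ$ for all smooth compactly supported $f$ and $g$. Since $Q$ is a probability measure, weak convergence follows. ∎

**Part (a).** Take $w_i=w^*(X_i,A_i)$. Independence under $Q$ gives

$$
E\big[w^*\|(1,\phi)\otimes(1,\psi)\|\big]=E\|(1,\phi)\|\;E\|(1,\psi)\|<\infty.
$$

The strong law gives (6) for these weights. Hence $n^{-1}\sum_iw_i\to1$, and $\mathcal D(w)\to0$ by (3). Integrability of $w^*$ also gives $\max_iw_i/n\to0$, so $n^{-2}\sum_iw_i^2\to0$.

After normalization these weights are admissible, and their objective tends to zero almost surely. Therefore $\mathcal D(\hat w)\to0$, and Lemma A.1 applies.

**A deterministic bound.** Put $W_i=1+|X_i|^{1/2}$ and $S_n=\sum_{i\le n}W_i$. Suppose $W_n>MS_{n-1}$ for some $M\ge4$, and fix $k<n$.

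Consider the weights $w_n=1$, $w_k=n-1$ and $w_i=0$ otherwise. They satisfy $\|c_n\|^2\le2|A_n-A_k|$ and $\|c_k\|\le Cn$, and $\|c_i\|\le C$ for all other $i$. Their penalty is at most $\lambda$. By (4), the square root of their objective is at most

$$
C\Big(\frac{W_n|A_n-A_k|^{1/2}}n+\frac{S_{n-1}}n+W_k\Big).
$$

The distance from $X_n$ to every other $X_i$ is at least $W_n^2/2$. Let $\hat c_n$ be the vector $c_n$ for $\hat w$. Optimality, Lemma 2.1(a) and $W_n>M(n-1)$ give

$$
\|\hat c_n\|\le C\big(|A_n-A_k|^{1/2}+W_k/M\big).
$$

Since $\|\eta_n\|\le\sqrt2$, we have $\|\eta_n-n^{-1}\sum_j\hat w_j\eta_j\|\le(1+\sqrt2)\|\hat c_n\|$. Therefore

$$
\big\|F_{\hat w}-1(A_n\le\cdot)\big\|_{L^2[0,1]}\le C\big(|A_n-A_k|^{1/2}+W_k/M\big). \tag{7}
$$

**Part (b).** We use the fact that a summand with infinite mean dominates its predecessors infinitely often (Kesten, 1970; Erickson, 1973). We include a proof of the form needed here.

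Let $\bar H(t)=P(W>t)$, $m(t)=E\min(W,t)$ and $Z_N=\sum_{0\le n<N}\bar H(MS_n)$. Wald's identity gives $\sum_{n\ge0}P(S_n<t)\ge t/m(t)$. Hence

$$
EZ_\infty\ge M^{-1}E[W/m(W)].
$$

The right side is infinite. Otherwise, since $\min(W,t)/m(t)\le W/m(W)$ and $m(t)\to\infty$, dominated convergence would give $1=E[\min(W,t)/m(t)]\to0$.

For $n'\ge n$ we have $\bar H(MS_{n'})\le\bar H(M(S_{n'}-S_n))$, and so $EZ_N^2\le2(EZ_N)^2$. The Paley–Zygmund inequality and the Hewitt–Savage zero-one law now give $Z_\infty=\infty$ almost surely.

Let $I$ be an interval with rational endpoints and $P_A(I)>0$. By (A2), the conditional probability of $\{W_n>MS_{n-1},\ A_n\in I\}$ given the first $n-1$ units is at least $\nu P_A(I)\bar H(MS_{n-1})$. By the conditional Borel–Cantelli lemma, this event occurs infinitely often almost surely, for every such $I$ and every integer $M\ge4$.

Apply (7) with $k$ the first unit whose dose lies in $I$. Letting $M\to\infty$ and then shrinking $I$ to $a_0$ gives the subsequence.

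**Part (c).** Put $t_n=n^{1/(2\alpha)}$. The tail index of $W$ is $2\alpha<1$, so $S_n=O_p(t_n)$. Fix $I$ as above and a large constant $L$. Consider the event that

- $S_{n-1}\le Lt_n$;
- some $k<n$ has $A_k\in I$ and $W_k\le L$;
- $W_n>MLt_n$ and $A_n\in I$.

For large $n$ its probability is at least $c'/n$, with $c'>0$. The $n$ events obtained by letting each unit play the role of unit $n$ are disjoint, so their union has probability at least $c'$.

Choose $I$ short and then $M$ large. On this union, (7) places $F_{\hat w}$ within any prescribed small distance of the distribution function of a point mass. It is therefore bounded away from $F_A$ in $L^2[0,1]$. ∎

### A.3 Comparison weights and the proof of Theorem 3.2

**Lemma A.2.** *Assume (A1) and (A2). Let $x_i=(z_i,y_i)\in\mathbb R\times\mathbb R^{p-1}$ be functions of $X_1,\dots,X_n$ with $n^{-1}\sum_i|x_i|^2=O_p(1)$, and compute $\mathcal D$ from $(x_i,A_i)$. Each of the following bounds is attained by admissible weights that are at most $6/\nu$ with probability tending to one.*

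*(a) $\mathcal D(w)=O_p(1/n)$.*

*(b) If $p\ge4$, then $\mathcal D(w)=O_p(\rho_n)$, where $\rho_n=n^{-p/(p-1)}+n^{-2}\sum_i|z_i|$.*

*If $\nu=1$, the weights depend only on the $y_i$, the $A_i$ and independent randomization.*

The proof of (b) combines a weighted form of the Haar feedback rule of Dwivedi et al. (2019), nested scrambling (Owen, 1997), and ordering along a space-filling curve (He and Owen, 2016).

*Proof.* By (A2), we can enlarge the probability space with Bernoulli$(\nu)$ variables $b_i$, independent of $X_i$, such that $A_i$ has law $P_A$ given $X_i$ and $b_i=1$. Put $U_i=F_A(A_i)$. The marks $(b_i,b_iU_i)$ are i.i.d. and independent of the covariates. Let $G_n$ be the empirical distribution function of all the $U_i$.

Put $\zeta_i=(1,\xi_i)$. For nonnegative weights and a distribution function $G$ on $[0,1]$, define

$$
R(t)=\frac1n\sum_i\zeta_i\{w_i1(U_i\le t)-G(t)\}.
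$$

We have $\sum_i\xi_i=0$ and $\eta_i(a)=-\sqrt2\{1(U_i\le t)-G_n(t)\}$ at $t=F_A(a)$. Thus (3) gives

$$
\mathcal D(w)\le C\int_0^1\Big\{\|R(F_A(a))\|^2+\|R(1)\|^2+(G-G_n)^2(F_A(a))\Big\}\,da. \tag{8}
$$

Also $|n^{-1}\sum_iw_i-1|\le\|R(1)\|$. Since (1) is homogeneous, we may normalize the weights at the end whenever $R(1)=o_p(1)$.

It suffices to work on the event $n^{-1}\sum_i|x_i|^2\le M$ for fixed $M\ge1$. Constants below may depend on $M$, $p$ and $\nu$, and expectations of $R$ are conditional on the covariates.

For (a), take $w_i=b_i/\nu$ and $G(t)=t$. Then $E\|R(t)\|^2\le Cn^{-2}\sum_i\|\zeta_i\|^2\le C/n$, and (8) applies.

For (b), put $q=p-1\ge3$. We proceed in four steps.

*Step 1: a feedback rule.* Let $H$ range over the constant function $1$, at level $0$, and the Haar functions with values in $\{0,\pm1\}$. At level $k\ge1$ these have support length $\ell_H=2^{1-k}$. Put $\ell_1=1$ for the constant function, and let $\beta_k=1/(4(k+1)^2)$. Define recursively

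$$
r_i(f)=\sum_{j\le i}\Big\{w_jf(U_j)-\int_0^1f\Big\},\qquad
w_i=\frac{b_i}\nu\Big\{1-\sum_H\beta_{\operatorname{level}(H)}\operatorname{sgn}(r_{i-1}(H))\,H(U_i)\Big\}.
$$

At each point only one function per level is nonzero, and $\sum_k\beta_k<1/2$. Hence $0\le w_i\le3/(2\nu)$.

Fix $H$ at level $k$. The increments of $r_i(H)$ are bounded by $C$. Their conditional second moment is at most $C\ell_H$. By orthogonality of the Haar system, their conditional mean is $-\beta_k\ell_H\operatorname{sgn}(r_{i-1}(H))$.

Put $L_i=\cosh(\vartheta r_i(H))$, where $\vartheta$ is a sufficiently small constant multiple of $\beta_k$. Taylor's formula and $|\sinh|\ge\cosh-1$ give

$$
E[L_i\mid\text{past}]\le L_{i-1}+\ell_H\vartheta\beta_k\,(1-L_{i-1}/2).
$$

By induction $EL_i\le2$, so $Er_i(H)^2\le C(k+1)^4$ for every $i$.

The Haar expansion of $1_{[0,t]}$ through level $k$ has at most one term per level, with coefficient at most one in absolute value. The remainder is bounded by one and supported on an interval of length $2^{-k}$. Over $2^k$ steps, the contribution of the remainder therefore has bounded second moment.

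Write $e(B)=\sum_{i\in B}\{w_i1(U_i\le t)-t\}$. Minkowski's inequality gives, for every set $B$ of $2^k$ consecutive steps,

$$
E\,e(B)^2\le C(k+1)^6. \tag{9}
$$

*Step 2: scrambling.* Fix an ordering of the units, to be specified in Step 3. Pad the list to the next power of two with independent dummy marks, and set $\zeta_i=0$ for the dummies. Regard the list as the leaves of a complete binary tree.

Run the feedback rule in the order given by a uniformly random automorphism of this tree. Every dyadic block is visited in consecutive steps, so (9) holds for it. The joint law of the weights and marks is invariant under automorphisms of the tree.

Let $B_0$ be the whole list, and let $B^\pm$ be the halves of a dyadic block $B$. With $G(t)=t$, the Haar expansion over the leaves reads

$$
nR(t)=\bar\zeta_{B_0}\,e(B_0)+\frac12\sum_B(\bar\zeta_{B^+}-\bar\zeta_{B^-})\{e(B^+)-e(B^-)\}.
$$

The scalar factors are orthogonal in $L^2$. Indeed, exchanging the halves of $B$ reverses the sign of its factor. It preserves $e(B_0)$ and the factor of every block that strictly contains $B$ or is disjoint from it. Hence

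$$
n^2E\|R(t)\|^2\le C\|\bar\zeta_{B_0}\|^2\log^6n+C\sum_{k\ge1}(k+1)^6\sum_{|B|=2^k}\|\bar\zeta_{B^+}-\bar\zeta_{B^-}\|^2. \tag{10}
$$

*Step 3: the ordering.* Group the $y_i$ into the shells $\{|y|\le1\}$ and $\{2^{j-1}<|y|\le2^j\}$, $j\ge1$. Shell $j$ contains $n_j\le Cn4^{-j}$ points, and $O(\log n)$ shells are occupied.

List the shells in turn. Within shell $j$, order the points by chosen preimages under a Hilbert curve from $[0,1]$ onto $[-2^j,2^j]^q$. This curve is $1/q$-Hölder with constant $C2^j$.

Only $O(\log^2n)$ dyadic blocks meet two shells or contain both real and dummy units. Since $\max_i\|\zeta_i\|^2\le C\sqrt n$, these blocks and the first term of (10) contribute $O(\sqrt n\log^8n)$. Blocks of dummies contribute nothing.

For a block within one shell, convexity gives

$$
\|\bar\zeta_{B^+}-\bar\zeta_{B^-}\|^2\le2\operatorname{diam}\{y_i:i\in B\}+\frac4{|B|}\sum_{i\in B}|z_i|.
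$$

Blocks of size $2^k$ in one shell occupy parameter intervals with disjoint interiors. By Hölder's inequality, the sum of their diameters over all shells is at most

$$
C\sum_j2^j(n_j2^{-k})^{1-1/q}\le C(n2^{-k})^{1-1/q},
$$

where we used $q>2$. Summing over $k$ in (10) yields

$$
\sup_tE\|R(t)\|^2\le C\rho_n. \tag{11}
$$

*Step 4: matching the empirical dose distribution.* Let $m=\lceil n^{1/3}\rceil$, and let $\tilde G$ interpolate $G_n$ linearly at the points $j/m$. Let $g$ be its slope, equal to $g_j$ on $((j-1)/m,j/m]$. Since the $U_i$ are i.i.d. uniform,

$$
E\sum_j(g_j-1)^2\le m^2/n,\qquad \sup_tE\{\tilde G(t)-G_n(t)\}^2\le1/(nm).
$$

In particular, $\|g\|_\infty\le2$ with probability tending to one.

Replace $w_i$ by $w_ig(U_i)$ and $G$ by $\tilde G$. The new residual is $\tilde R(t)=\int_{[0,t]}g\,dR$. Summation by parts gives

$$
\|\tilde R(t)\|\le\|g\|_\infty\|R(t)\|+\Big\{\sum_j(g_{j+1}-g_j)^2\Big\}^{1/2}\Big\{\sum_j\|R(j/m)\|^2\Big\}^{1/2}.
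$$

By (11), the last product is $O_p((m^3\rho_n/n)^{1/2})=O_p(\rho_n^{1/2})$. Also $1/(nm)\le n^{-4/3}\le\rho_n$. Applying (8) and normalizing proves (b). ∎

**Proof of Theorem 3.2.** Let $\hat\sigma$ be the largest sample standard deviation of a covariate. All the sample standard deviations are eventually bounded away from zero, and that of $A$ converges to a positive constant. By (4) and Lemma 2.1(b),

$$
\mathcal D(\hat w^s)\le O_p(\hat\sigma^p)\,\mathcal D^s(\hat w^s). \tag{12}
$$

If $E|X|^\alpha<\infty$ with $\alpha<2$, the Marcinkiewicz–Zygmund strong law gives $\sum_i|X_i|^2=o(n^{2/\alpha})$. Hence $\hat\sigma=o(n^{1/\alpha-1/2})$ almost surely.

Apply Lemma A.2 to the centered and standardized covariates. If $\alpha=2p/(p+2)$, then $\hat\sigma^p=o(n)$. The weights in part (a) of the lemma have objective $O_p(1/n)$ for any fixed $\lambda\ge0$. Thus (12) is $o_p(1)$.

If $\lambda=0$, $p\ge4$ and $\alpha=2(p-1)/(p+1)$, then $\hat\sigma^{p-1}=o(n)$. Take $z_i$ to be the standardized coordinate whose original standard deviation is $\hat\sigma$. Since $\alpha>1$, we have $n^{-1}\sum_i|z_i|=O_p(1/\hat\sigma)$. Part (b) of the lemma and (12) give

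$$
\mathcal D(\hat w^s)=O_p\Big\{\Big(\frac{\hat\sigma^{p-1}}n\Big)^{p/(p-1)}+\frac{\hat\sigma^{p-1}}n\Big\}=o_p(1).
$$

Lemma A.1 completes the proof in both cases. ∎

### A.4 Proofs of Theorems 3.3 and 3.4

In both proofs $X=(T,V)$, with $V\in[0,1]^{p-1}$ and $P(|T|>t)\sim ct^{-\alpha}$ for some $\alpha<2$. Put $\epsilon=n^{1/2-1/\alpha}$, and let $\mathcal D_\epsilon$ be the criterion computed from $(\epsilon T_i,V_i,A_i)$.

We have $\sum_iT_i^2=O_p(n^{2/\alpha})$, and the range of the $T_i$ has exact order $n^{1/\alpha}$ in probability. Their sample standard deviation therefore has exact order $1/\epsilon$ in probability. Lemma 2.1(b) gives, simultaneously for all admissible $w$,

$$
\mathcal D^s(w)\le O_p(1)\,\mathcal D_\epsilon(w),\qquad \mathcal D_\epsilon(w)\le O_p(1)\,\mathcal D^s(w). \tag{13}
$$

**Lemma A.3.** *Let $s$ be bounded and compactly supported, with $\int t^ks(t)\,dt=0$ for $0\le k<p$. Put $\Gamma(v)=\int s(t)\phi(\epsilon t,v)\,dt$. Then*

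$$
\iint|\langle\Gamma(v),\Gamma(v')\rangle|\,dv\,dv'\le C\epsilon^p,
$$

*where both integrals are over $[0,1]^{p-1}$ and are omitted if $p=1$.*

*Proof.* With $r=|v-v'|/\epsilon$, the inner product equals

$$
-\epsilon\iint s(t)s(t')\sqrt{r^2+(t-t')^2}\,dt\,dt'.
$$

For large $r$, expand the square root in powers of $(t-t')^2/r^2$. The terms containing $(t-t')^{2j}$ with $j<p$ integrate to zero. The absolute value of the inner product is therefore at most $C\epsilon(1+r)^{1-2p}$. Integrating over $v-v'\in\mathbb R^{p-1}$ gives the bound. ∎

**Proof of Theorem 3.3.**

*The law.* Take $\alpha=\alpha_*$. Then $\epsilon=n^{-1/p}$ if $\lambda>0$, and $\epsilon=n^{-1/(p-1)}$ if $\lambda=0$.

Let $T$ have density $1/2$ on $[0,1]$, with $P(T>t)=t^{-\alpha}/2$ for $t\ge1$. Let $V$ be independent of $T$ and uniform on $[0,1]^{p-1}$.

Choose a smooth $s_0$ with values in $[-1,0]$, supported in $(0,2^{-p})$ and equal to $-1$ on an interval $J$. Obtain $s$ by applying to $s_0$ the $p$ difference operators $f\mapsto f-f(\cdot-2^{-k})$, $1\le k\le p$. The resulting translates have disjoint supports in $(0,1)$. Thus $|s|\le1$, $s=-1$ on $J$, and $s$ satisfies the conditions of Lemma A.3.

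Choose a smooth $\chi:[0,1]\to[-1,1]$ with integral zero and $\chi=1$ on $[0,1/3]$. For a small $\nu>0$, set

$$
f_{A|X}(a\mid t,v)=1+(1-\nu)s(t)\chi(a).
$$

Then $A$ is uniform, $(T,A)$ is independent of $V$, and (A2) holds.

Finally, let $P(Y=1\mid X,A)=\pi(T)$, where $\pi\not\equiv0$ is smooth, supported in $J$, and takes values in $[0,1]$. Properties 1–3 hold with $\mu_0=E\pi(T)$.

Put $B=J\times[0,1]^{p-1}\times[0,1/3]$. Then $Q(B)=|J|/6$ and $P(B)\le\nu$. All $O_p$ bounds in the rest of this proof are uniform in $\nu$. This holds for (13) because the marginal laws do not depend on $\nu$.

*The optimal objective is $O_p(\epsilon^p)$.* Let $T_i'=T_i$ when $T_i>1$. Otherwise let $T_i'$ be a fresh uniform variable on $[0,1]$. Then $T_i'$, $V_i$ and $A_i$ are independent, with laws that do not depend on $\nu$.

Apply Lemma A.2 to $(\epsilon T_i',V_i,A_i)$, whose positivity constant is one. Use part (a) if $\lambda>0$. Use part (b) if $\lambda=0$, in which case $ET<\infty$. In either case we obtain weights $w$ whose criterion for the primed data is $O_p(\epsilon^p)$. They depend only on the $V_i$, the $A_i$ and independent randomization, and they are at most $6$ with probability tending to one.

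Put $\Delta_i=\phi(\epsilon T_i,V_i)-\phi(\epsilon T_i',V_i)$. Condition on the variables that determine $w$. The $\Delta_i$ are then independent, satisfy $\|\Delta_i\|^2\le2\epsilon$, and have means $\frac12(1-\nu)\chi(A_i)\Gamma(V_i)$.

When $\max_iw_i\le6$, the vectors $c_i$ are bounded. The conditional expectation of $n^{-2}\|\sum_i\Delta_i\otimes c_i\|^2$ is then at most

$$
\frac{C\epsilon}n+\frac C{n^2}\sum_{i\ne j}|\langle\Gamma(V_i),\Gamma(V_j)\rangle|.
$$

This is $O_p(\epsilon^p)$ by Lemma A.3, since $\epsilon/n\le\epsilon^p$ in both cases. By (4), $\mathcal D_\epsilon(w)=O_p(\epsilon^p)$. When $\lambda>0$, the penalty is also $O_p(1/n)=O_p(\epsilon^p)$. Optimality and (13) give

$$
\mathcal D_\epsilon(\hat w^s)+\frac\lambda{n^2}\sum_i(\hat w_i^s)^2=O_p(\epsilon^p). \tag{14}
$$

*The box receives little weight.* Let $\mathcal R=\{i:(X_i,A_i)\in B\}$, so that $E|\mathcal R|\le\nu n$.

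If $\lambda>0$, then (14) gives $n^{-1}\sum_i(\hat w_i^s)^2=O_p(1)$. The Cauchy–Schwarz inequality yields

$$
Q_{\hat w^s}(B)=O_p(\sqrt\nu). \tag{15}
$$

If $\lambda=0$, let $d_i=\min_{j\ne i}|V_i-V_j|$. Since $P(d_i\le r)\le Cnr^{p-1}$ and $p\ge4$, we have $Ed_i^{-1}\le C/\epsilon$. The set $\mathcal R$ is independent of the $V_i$, so $\sum_{i\in\mathcal R}d_i^{-1}=O_p(\nu n/\epsilon)$.

Lemma 2.1(a) and (14) give $n^{-2}\sum_id_i(\hat w_i^s-1)^2=O_p(\epsilon^p)$. Therefore

$$
Q_{\hat w^s}(B)\le\frac{|\mathcal R|}n+\Big\{\frac1{n^2}\sum_id_i(\hat w_i^s-1)^2\Big\}^{1/2}\Big\{\sum_{i\in\mathcal R}\frac1{d_i}\Big\}^{1/2}.
$$

As $n\epsilon^{p-1}=1$, (15) holds again.

*The estimators.* Divide the numerator and denominators in (2) by $n$, and call them $N(a)$, $\hat f(a)$ and $\hat f_w(a)$. Let $I=[1/9,2/9]$. Since $Y_i=0$ unless $T_i\in J$, for small $h$ we have

$$
\int_IN(a)\,da\le Q_{\hat w^s}(B).
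$$

The density estimate $\hat f$ tends to $1$ in $L^2(I)$ in probability. Integration by parts, Young's inequality, (4) and (14) give

$$
\|\hat f_w-\hat f\|_2^2\le Ch^{-2}\|F_{\hat w^s}-F_A^n\|_2^2=O_p(1/(nh^2))=o_p(1).
$$

Both denominators therefore exceed $1/2$ outside a subset of $I$ of measure $o_p(1)$. By Markov's inequality, the subset of $I$ on which either estimator is undefined or exceeds $\delta\mu_0$ has measure at most

$$
\frac{2Q_{\hat w^s}(B)}{\delta\mu_0}+o_p(1).
$$

Choosing $\nu$ sufficiently small in (15) proves property 4. ∎

**Proof of Theorem 3.4.** We construct weights with a negligible criterion and a smaller second moment than the oracle weights.

*A perturbation of $w^*$.* There are a bounded function $\tau(v,a)$ and a function $s$ as in Lemma A.3, supported in $\mathcal I$, with

$$
\int w^*(t,v,a)\,s(t)\tau(v,a)\,dt\,dv\,da\ne0.
$$

Otherwise, for every $\tau$, the function $t\mapsto\int w^*\tau\,dv\,da$ would equal a polynomial almost everywhere on $\mathcal I$. Being bounded, that polynomial would be constant. Then $w^*=f_A/f_{A|X}$ would not depend on $t$, contrary to the hypothesis.

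Let $f$ be the joint density, and put $u=s\tau/f$, which is bounded. After multiplying $\tau$ by a small constant of suitable sign, the function $w^\circ=w^*+u$ is bounded away from zero and satisfies

$$
Ew^\circ=1,\qquad E(w^\circ)^2<E(w^*)^2. \tag{16}
$$

*Expansion of the criterion.* Define the population-centered features

$$
\xi^\epsilon=\phi(\epsilon T,V)-E\phi(\epsilon T,V),\qquad \eta^0=\psi(A)-E\psi(A).
$$

Put

$$
\Phi^\epsilon=(\xi^\epsilon\otimes\eta^0,\ \xi^\epsilon,\ \eta^0),\qquad \Psi^\epsilon=w^\circ\Phi^\epsilon-(0,\xi^\epsilon,\eta^0),
$$

and define $\Phi^0$ and $\Psi^0$ by setting $\epsilon=0$. Since $E|T|<\infty$, we have $\Phi^\epsilon\to\Phi^0$ and $\Psi^\epsilon\to\Psi^0$ in mean square.

Because $E[w^*\Phi^\epsilon]=0$,

$$
E\Psi^\epsilon=\int\tau(v,a)\,\big(\Gamma(v)\otimes\eta^0(a),\ \Gamma(v),\ 0\big)\,dv\,da.
$$

Lemma A.3 gives $\|E\Psi^\epsilon\|^2\le C\epsilon^p=o(1/n)$. Also $E\Psi^0=0$.

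For a fixed bounded function $b$, consider the weights $w_i=(w^\circ+n^{-1/2}b)(X_i,A_i)$. They are positive for large $n$. The unweighted sample means of $\xi^\epsilon$ and $\eta^0$ are $O_p(n^{-1/2})$. Their weighted sample means, and $n^{-1}\sum_iw_i-1$, are $o_p(1)$. Expanding the empirical centering in (3) therefore gives

$$
\sqrt{n\mathcal D_\epsilon(w)}=\big\|Z_n+E[b\,\Phi^0]\big\|+o_p(1),\qquad Z_n=\frac1{\sqrt n}\sum_i\Psi_i^0. \tag{17}
$$

*Cancelling the sampling error.* Let $\mathcal L$ be the closure of the linear space $\{E[b\,\Phi^0]:b\text{ bounded}\}$. If $\ell\perp\mathcal L$, then $\langle\ell,\Phi^0\rangle=0$ almost surely under $P$, and hence under $Q$. The three components of this function are orthogonal in $L^2(Q)$, so each vanishes. It follows that $\langle\ell,\Psi^0\rangle=0$ almost surely. Thus $Z_n\in\mathcal L$.

By the central limit theorem in Hilbert space, the sequence $Z_n$ is tight. For every $\delta'>0$ there is therefore a finite set of bounded functions $b$ such that, with probability at least $1-\delta'$, one of them satisfies $\|Z_n+E[b\,\Phi^0]\|\le\delta'$.

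Normalize the corresponding weights and compare their objective with that of $\hat w^s$. Since $\delta'$ is arbitrary and $\lambda>0$, (13) and (17) imply

$$
\frac1n\sum_i(\hat w_i^s)^2\le E(w^\circ)^2+o_p(1). \tag{18}
$$

*Conclusion.* By (16), we can choose a bounded continuous $g$, close to $w^*$ in $L^2(P)$, and $\delta>0$ such that

$$
2\int g\,dQ-Eg^2=E(w^*)^2-E(g-w^*)^2>E(w^\circ)^2+4\delta.
$$

The inequality $2gw\le g^2+w^2$ and (18) give

$$
2\int g\,dQ_{\hat w^s}\le Eg^2+E(w^\circ)^2+o_p(1)\le2\int g\,dQ-4\delta+o_p(1).
$$

This proves the theorem. ∎

## References

Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *Journal of Approximation Theory* 68, 74–82.

Cheng, J. J. and G. Chen (2026). Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174, 103–131.

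Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society* 185, 371–381.

Fong, C., C. Hazlett, and K. Imai (2018). Covariate balancing propensity score for a continuous treatment: Application to the efficacy of political advertisements. *Annals of Applied Statistics* 12, 156–177.

He, Z. and A. B. Owen (2016). Extensible grids: Uniform sampling on a space filling curve. *Journal of the Royal Statistical Society, Series B* 78, 917–931.

Huling, J. D., N. Greifer, and G. Chen (2024). Independence weights for causal inference with continuous treatments. *Journal of the American Statistical Association* 119, 1657–1670. arXiv:2107.07086.

Huling, J. D. and S. Mak (2024). Energy balancing of covariate distributions. *Journal of Causal Inference* 12.

Janson, S. (2021). On distance covariance in metric and Hilbert spaces. *ALEA* 18, 1353–1393.

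Kesten, H. (1970). The limit points of a normalized random walk. *Annals of Mathematical Statistics* 41, 1173–1205.

Liu, S., C. Park, and G. Chen (2026). Weighted spline-expanded networks with distributional balancing for continuous treatment effects. arXiv:2609.33740.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability* 41, 3284–3305.

Narcowich, F. J. and J. D. Ward (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *Journal of Approximation Theory* 64, 69–94.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis* 34, 1884–1910.

Robins, J. M., M. A. Hernán, and B. Brumback (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* 11, 550–560.

Rosenbaum, P. R. (2010). *Design of Observational Studies*. Springer.

Sejdinovic, D., B. Sriperumbudur, A. Gretton, and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* 41, 2263–2291.

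Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35, 2769–2794.
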